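# Competitive Propagation Beyond the Independence Approximation: Hidden Games and Lock-in on High-degree Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei and Bullo model competing products on a social network by two Markov chains, which differ in the order of self conversion and social conversion, and study them through an independence approximation. We ask whether this approximation describes the long-run behavior of the self-social chain when all individuals are equally open-minded. It need not. For every matrix game with $N$ strategies, every accuracy and every sufficiently large degree $k$, we construct a positive product-conversion matrix, depending on $k$, on $2N(N+2)$ products grouped into $N$ brands. On all large locally tree-like $k$-regular graphs with strong spectral expansion, including random regular graphs, the brand shares then follow the replicator equation of the game. They do so on every time window of prescribed rescaled length, up to a time exponential in the network size. For the same matrix the approximation converges to a unique fixed point. Consequently, with sixteen products and large degree, the chain can have exponential mixing time, and it can have several stationary distributions on the infinite regular tree.

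**Keywords:** competitive propagation, independence approximation, replicator equation, lock-in, mixing time, expander graphs

## 1 Introduction

*a) Motivation and problem description:* In the model of Mei and Bullo [1], an individual changes product either on her own, according to a product-conversion graph, or by imitating a random neighbor. Attempting imitation first gives the *social-self* chain. Attempting it only when no self conversion has occurred gives the *self-social* chain. Each chain is replaced in [1] by a difference equation, called the network competitive propagation model (NCPM). The replacement is tested numerically for the social-self chain only.

We ask what the replacement can miss for the self-social chain, in a setting that should favor it. Individuals are identical, every conversion has positive probability, and the network is a regular expander of high degree with few short cycles. The rule has no built-in network externality: the probability that an individual imitates depends only on her own product, and she consults a single neighbor. Can such a market nevertheless be locked into whichever brand led at the start?

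*b) Literature review:* The social-self chain is a multi-type noisy voter model, and such models forget their initial state quickly [2, 3]. The self-social chain is a discrete-time Moran process with mutation and frequency-independent selection. Its continuous-time analogue on the complete graph is a Fleming–Viot particle system, for which Cloez and Thai [4] give convergence and mean-field estimates.

The closest work on long-run behavior in space is that of Dawson and Greven [5]. They give an ergodic theorem for interacting Fleming–Viot diffusions on the hierarchical group, with finitely many types, constant selection and positive mutation rates. We make no claim about their model, but we show that the analogous statement fails with one individual per site on regular trees of large degree.

Replicator equations on graphs were derived by pair approximation in [6], and rigorous scaling limits of spatial games appear in [7, 8]. In those works a payoff matrix is part of the update rule. In the latent voter model [9], a nonlinear drift comes from an inactive state triggered by a change of opinion, whereas here a copied product carries no record of having been copied. Models of market lock-in such as [10, 11] assume increasing returns or popularity feedback. Our method uses the idea of expanding around the mean field through a hierarchy of cumulants [12, 13].

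*c) Contribution:* Firstly, for a common open-mindedness and sufficiently large degree, we prove that the self-social chain on tree-like expanders can approximate any replicator equation, through a suitable positive conversion matrix (Theorem 4). The payoffs arise at order $k^{-2}$ from correlations among three consecutive nodes, and we compute them explicitly.

Secondly, in the same setting we obtain exponentially long lock-in of any one of $N$ brands, and $N$ distinct stationary distributions on the regular tree (Corollaries 10 and 11). To our knowledge, neither was known for a process driven only by imitation of a uniform neighbor, constant selection and positive mutation. The conversion matrices are specially constructed and depend on the degree, and the degrees required are very large.

*d) Organization:* Section 2 defines the models. Section 3 records two elementary baselines. Section 4 states and proves the main theorem, Section 5 derives its consequences, and Section 6 concludes.

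## 2 Model Description and Notations

*a) Network and products:* The network is a connected simple graph $G=(V,E)$ on $n$ nodes, with row-normalized adjacency matrix $\tilde A=(\tilde a_{ij})$. Each node holds one of $R$ products. The product-conversion matrix $\Delta=(\delta_{rr'})$ is row-stochastic, and we call it *positive* if all its entries are. All nodes have the same open-mindedness $\alpha\in(0,1)$.

*b) The two chains:* Given the present state, nodes update simultaneously and independently. Consider a node holding product $r$.

- In the **self-social chain**, it converts by itself to $r'\ne r$ with probability $\delta_{rr'}$. With probability $\alpha\delta_{rr}$ it copies the current product of a uniformly chosen neighbor. Otherwise it keeps $r$.
- In the **social-self chain**, it copies a uniformly chosen neighbor with probability $\alpha$. Otherwise it draws its product from row $r$ of $\Delta$.

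*c) The approximation:* Let $\boldsymbol\delta=(\delta_{11},\dots,\delta_{RR})^\top$ and $\Delta_\alpha=\Delta-\alpha\operatorname{diag}(\boldsymbol\delta)$. The self-social NCPM of [1] acts on row-stochastic $n\times R$ matrices by
$$P(t+1)=P(t)\Delta_\alpha+\alpha\operatorname{diag}(P(t)\boldsymbol\delta)\,\tilde AP(t).\tag{1}$$

*d) Brands and games:* Partition the products into $N$ *brands*, and let $X_l(t)$ be the fraction of nodes holding brand $l$. For a real $N\times N$ matrix $\Pi$, let $\Phi$ be the flow on the simplex of the replicator equation [14]
$$\dot X_l=X_l\big((\Pi X)_l-X^\top\Pi X\big).\tag{2}$$

*e) The class of networks:*

**Definition 1 (Tree-like expander).** A connected $k$-regular graph on $n$ nodes is a *tree-like expander* if all eigenvalues of $\tilde A$ other than $1$ have modulus at most $k^{-9/20}$, and at most $n/k^3$ nodes lie on cycles of length three or four.

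For fixed large $k$, a uniformly random $k$-regular graph has this property with probability tending to one as $n\to\infty$. Indeed, with such probability its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+1$ [15], and its number of cycles of each fixed length has a Poisson limit [16].

*f) Notations:*

| Symbol | Meaning |
|---|---|
| $\varepsilon,\ \theta$ | $1/k$ and $k^{-9/20}$, so that $\varepsilon^{1/2}\le\theta$ and $\theta^5=\varepsilon^{9/4}$ |
| $\tilde A_0$ | $\tilde A-\frac1n\mathbf 1\mathbf 1^\top$ |
| $x(f)$ | integral of a function $f$ against a measure $x$ |
| $\lvert\tau\rvert$ | number of edges of a tree $\tau$ |
| $O(\cdot)$ | bound uniform in $k$, $n$, the graph and time |
| $O_k(\cdot)$ | the same, except that the constant may depend on $k$ |

## 3 Two Models That Forget the Initial Condition

**Proposition 2 (Social-self chain).** The marginals of the social-self chain satisfy the social-self NCPM, $P(t+1)=\alpha\tilde AP(t)+(1-\alpha)P(t)\Delta$, exactly. If $\Delta$ is positive, the mixing time on every network is at most $c_1\log n$, where $c_1$ depends only on $\alpha$ and $\Delta$.

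*Proof.* The conditional law of a node's next product is linear in the indicators of the current products. Taking expectations gives the first claim.

For the second, use the standard voter coupling. Two copies make the same imitation choices, and their self conversions are maximally coupled, so that these agree with probability at least $R\min\delta_{rr'}$. At each step the largest probability of disagreement at a node is multiplied by at most $1-(1-\alpha)R\min\delta_{rr'}$. A union bound over nodes finishes the proof. ∎

**Proposition 3 (Self-social NCPM).** If $\Delta$ is positive, every row of every solution of (1) converges exponentially to the normalized dominant left eigenvector of $\Delta_\alpha$, with constants depending only on $\alpha$ and $\Delta$.

*Proof.* The last term of (1) multiplies $P(t)$ on the left by a nonnegative matrix with row sums at most $\alpha$. Hence $P(t)=\sum_{j\le t}L_j(t)P(0)\Delta_\alpha^j$, where $L_j(t)\ge0$ has row sums at most $\binom tj\alpha^{t-j}$.

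Each row of $P(t)$ is thus a convex combination of normalized rows of the matrices $P(0)\Delta_\alpha^j$. For small $c_2>0$, the terms with $j\le c_2t$ have exponentially small total weight. By the Perron–Frobenius theorem, the other terms are exponentially close to the eigenvector. ∎

## 4 The Self-social Markov Chain on Tree-like Expanders

**Theorem 4 (Realization of replicator dynamics).** Fix $N\ge2$, a real $N\times N$ matrix $\Pi$, $\alpha\in(0,1)$ and $\eta,T>0$. For every sufficiently large $k$ there exist a positive $\Delta$ on $2N(N+2)$ products, a partition of the products into $N$ brands, and constants $\rho\in(0,1)$, $c>0$ and $n_0$ with the following property.

On every tree-like expander of degree $k$ with $n\ge n_0$ nodes, and from every initial state, the self-social chain satisfies, with probability at least $1-e^{-cn}$,
$$\big\|X(t+t')-\Phi_{\rho t'}(X(t))\big\|_\infty\le\eta$$
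for all integers $0\le t\le e^{cn}$ and $0\le t'\le T/\rho$.

The proof, completed in Subsection 4.4, builds brands that are tied at orders $1$ and $1/k$ and then computes their competition at order $1/k^2$.

### 4.1 Construction of the product-conversion graph

Let $S=S_1\sqcup\dots\sqcup S_N$ be a set of *types*, with $|S_l|=N+2$. Let $\pi_l$ be uniform on $S_l$, and extend functions on $S_l$ by zero. The indices $\nu,\nu'$ run over $1,\dots,N+1$. Fix an orthonormal basis $(\xi_{l\nu})_\nu$ of the mean-zero functions in $L^2(\pi_l)$.

Define a symmetric block-diagonal matrix $B^*$ by $B^*1_{S_l}=-1_{S_l}$ and $B^*\xi_{l\nu}=-\beta_\nu\xi_{l\nu}$. If all $\beta_\nu=2$, its off-diagonal entries within blocks equal $1/(N+2)$. Fix *distinct* $\beta_\nu\ge7/4$ so close to $2$ that these entries remain positive, and put
$$\gamma_\nu=\frac{\beta_\nu-1}{2(\beta_\nu+1)}.$$

Given positive definite matrices $g^l$, let $e_{l\nu}=\sum_{\nu'}(\sqrt{g^l})_{\nu\nu'}\xi_{l\nu'}$, so that $\pi_l(e_{l\nu}e_{l\nu'})=g^l_{\nu\nu'}$. Define $h_l$ and a block-diagonal matrix $B$ by
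$$h_l=1_{S_l}-\sum_\nu e_{l\nu},\qquad Bh_l=-h_l,\qquad Be_{l\nu}=-\beta_\nu e_{l\nu}.$$
Then $\pi_lB=-\pi_l$. Set
$$u=\sum_{l,\nu}(\beta_\nu-1)e_{l\nu},\qquad d=1+u,\qquad v=\sum_{l,\nu}\gamma_\nu e_{l\nu}.$$
Direct substitution gives
$$B1=-d,\qquad (I-B)(1+2v)=2d,\qquad (I-B)(1-2v)=2.\tag{3}$$
For a probability measure $x$ on $S$, write $Q_xf=Bf+x(f)d$.

For a symmetric matrix $g$, define
$$p_\nu(g)=\sum_{\nu'}g_{\nu\nu'},\qquad y_\nu(g)=\sum_{\nu'}\Big(\frac1{1+\beta_\nu}-\frac1{\beta_\nu+\beta_{\nu'}}\Big)g_{\nu\nu'}.$$
Write $p^l=p(g^l)$ and $y^l=y(g^l)$, and let
$$W_{\nu\nu'}=-\frac{2(\beta_\nu-1)(\beta_{\nu'}+2)\gamma_{\nu'}}{1+\beta_\nu+\beta_{\nu'}}.$$

**Lemma 5 (Design of the brands).** There are symmetric matrices $\hat g^l$ such that, for $g^l=\lambda I+\lambda^2\hat g^l$ and all small $\lambda>0$:

1. $\gamma\cdot p^l=\beta\cdot y^l=\mu$, where $\mu$ does not depend on $l$;
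2. $p^l\cdot Wy^m$ equals $\lambda^4\Pi_{lm}$, plus a term depending only on $l$, plus a term depending only on $m$;
3. $B$ has nonnegative off-diagonal entries, $\frac34\le d\le\frac54$, $h_l\ge0$, $1+2v>0$, and $\langle\zeta Q_x,\zeta\rangle\le-\frac12|\zeta|^2$ for every $x$ and every zero-sum row vector $\zeta$.

Moreover, $h=\sum_lh_l\to1$ as $\lambda\to0$.

*Proof.* We first show that the image of $g\mapsto(p,y)$ is the hyperplane $\gamma\cdot p=\beta\cdot y$. Consider a functional $a\cdot p+b\cdot y$, and put $q_\nu=a_\nu+b_\nu/(1+\beta_\nu)$. It vanishes for all symmetric $g$ exactly when
$$(q_\nu+q_{\nu'})(\beta_\nu+\beta_{\nu'})=b_\nu+b_{\nu'}\quad\text{for all }\nu,\nu'.$$
The diagonal equations give $b_\nu=2\beta_\nu q_\nu$. The others then read $(q_\nu-q_{\nu'})(\beta_\nu-\beta_{\nu'})=0$. So $q$ is constant, and the solutions $(a,b)$ are the multiples of $(-\gamma,\beta)$.

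The matrix $W$ is a Cauchy matrix multiplied on both sides by invertible diagonal matrices, so it is invertible. Its bilinear form therefore has rank at least $N-1$ on $\gamma^\perp\times\beta^\perp$. Choose $\hat p^l\in\gamma^\perp$ and $\hat y^m\in\beta^\perp$, with $\hat p^N=\hat y^N=0$, such that
$$\hat p^l\cdot W\hat y^m=\Pi_{lm}-\Pi_{lN}-\Pi_{Nm}+\Pi_{NN}.$$
Let $\hat g^l$ be a preimage of $(\hat p^l,\hat y^l)$. Claims 1 and 2 follow by linearity.

As $\lambda\to0$ we have $e_{l\nu}/\sqrt\lambda\to\xi_{l\nu}$. Hence $B\to B^*$, $u,v\to0$ and $h\to1$. Claim 3 follows, since $\zeta Q_x=\zeta B+\zeta(u)x$ and the eigenvalues of $B^*$ are at most $-1$. ∎

Fix a small $\lambda$. For real $t\ge0$ write $f_t=e^{tB}f$, and define
$$\Gamma_l(f,f')=2\int_0^\infty\pi_l(f_tf'_t)\,dt.$$
We have $\pi_l(h_le_{l\nu})=-p^l_\nu$ and
$$\Gamma_l(h_l,e_{l\nu})=-\frac{2p^l_\nu}{1+\beta_\nu},\qquad \Gamma_l(e_{l\nu},e_{l\nu'})=\frac{2g^l_{\nu\nu'}}{\beta_\nu+\beta_{\nu'}}.$$
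Together with (3) and Lemma 5, these give
$$\Gamma_l(u,e_{l\nu})=2(1+\beta_\nu)y^l_\nu,\qquad\Gamma_l(1,e_{l\nu})=-2y^l_\nu,\tag{4}$$
$$\pi_l(vh_l)=-\mu,\qquad\Gamma_l(h_l,u)=-4\mu,\qquad\Gamma_l(h_l,1)=1+2\mu.\tag{5}$$

Let $\Lambda$ be a function equal to a constant $\Lambda_l$ on each $S_l$. These constants are chosen in Subsection 4.4 and do not depend on $k$. Put
$$d^\varepsilon=d+\varepsilon^2\Lambda,\qquad B^\varepsilon(z,z')=B(z,z')+\varepsilon^3\quad(z\ne z'),$$
and fix the diagonal of $B^\varepsilon$ by $B^\varepsilon1=-d^\varepsilon$. Let $Q^\varepsilon_xf=B^\varepsilon f+x(f)d^\varepsilon$.

The products are the pairs $(z,\pm)$ with $z\in S$, and brand $l$ is $S_l\times\{\pm\}$. For a small step size $\omega>0$, the row of $\Delta$ at $(z,\pm)$ assigns:

- $\omega d^\varepsilon(z)/\alpha$ to the product itself;
- $\omega B^\varepsilon(z,z')/2$ to each of the two products of type $z'\ne z$;
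- the remaining probability to the twin $(z,\mp)$.

This matrix is positive for large $k$ and small $\omega$.

The types $\sigma(t)\in S^V$ form a Markov chain. In one step, a node of type $z$ converts to $z'\ne z$ with probability $\omega B^\varepsilon(z,z')$, copies a uniform neighbor with probability $\omega d^\varepsilon(z)$, and otherwise keeps its type. Let $\mathcal L$ be the continuous-time generator with single-node rates $B^\varepsilon(z,z')$ and $d^\varepsilon(z)$. Then
$$\mathcal Lf(\sigma_i)=(B^\varepsilon f)(\sigma_i)+d^\varepsilon(\sigma_i)\,\varepsilon\sum_{j\sim i}f(\sigma_j).\tag{6}$$

Parameters are chosen in the order $\lambda,\Lambda,k,\omega,n_0$. Constants in $O(\cdot)$ may depend on the data of the theorem, on $B$ and on $\Lambda$.

### 4.2 Derivation of the correlation equations

For a tree $\tau$, let $\iota:\tau\to G$ be a uniformly random locally injective homomorphism. Thus edges go to edges, and the neighbors of each vertex have distinct images. Label each vertex $a$ by a function $f_a$ on $S$, and define the *moment*
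$$M_\tau(f)=\mathbb E_\iota\prod_af_a(\sigma_{\iota(a)}).$$
For a forest, multiply over components. Define the *cumulant* by deleting edges:
$$\kappa_\tau=\sum_{E'\subseteq E(\tau)}(-1)^{|E'|}M_{\tau-E'}.$$
It is also multiplicative over components. For every $E_0\subseteq E(\tau)$, inclusion–exclusion gives
$$\sum_{E'\subseteq E_0}(-1)^{|E'|}M_{\tau-E'}=\sum_{E''\subseteq E(\tau)\setminus E_0}\kappa_{\tau-E''}.\tag{7}$$
Since $G$ is regular, a leaf labeled $1$ can be removed from a moment. Hence $\kappa_\tau$ vanishes when a leaf has a constant label.

Write $x$ for the empirical law of the types, and $\bar d=x(d)$. Write $[\phi,\psi]$ and $[\phi,\chi,\psi]$ for the moments of the paths with one and two edges. Their cumulants are $C(\phi,\psi)$ and $K(\phi,\chi,\psi)$. Finally, define zero-sum row vectors $\zeta_i$ and a scalar $\Psi$ by
$$\zeta_i(f)=\varepsilon\sum_{j\sim i}f(\sigma_j)-x(f),\qquad\Psi=\frac1n\sum_i|\zeta_i|^{90},$$
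where $|\cdot|$ is the Euclidean norm.

**Lemma 6 (Sample paths).** Fix $k$ and take $\omega$ sufficiently small. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and with probability at least $1-e^{-cn}$,
$$\big|F(\sigma(t+1))-F(\sigma(t))-\omega\mathcal LF(\sigma(t))\big|\le\omega\varepsilon^{45}$$
for all $t\le2e^{cn}$. Here $F$ is $\Psi$ or any $M_\tau(f)$ with $|\tau|\le5$ and indicator labels.

*Proof.* Call $F=\frac1n\sum_iF_i$ a *local average* if $|F_i|\le1$ and $F_i$ depends only on the ball of radius five around $i$. Two nodes of that ball change type in the same step with probability $O_k(\omega^2)$. So the conditional mean increment of $F$ is $\omega\mathcal LF+O_k(\omega^2)$.

Changing one node changes $F$ by at most $L/n$, where $L=O_k(1)$. The updates are conditionally independent. By the bounded differences inequality [17], a deviation from the conditional mean larger than $\omega^2$ has probability at most $2\exp(-2\omega^4n/L^2)$. Take a union bound over time and over finitely many local averages.

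Each listed function is a fixed polynomial in finitely many local averages. For such a polynomial, the chain rule holds for the increment with error $O_k(\omega^2)$, and for $\mathcal L$ with error $O_k(1/n)$. Choose $\omega$ small and then $n_0$ large. ∎

From now on we work on this event, and the argument is deterministic. Put $s=\omega t$, interpolate the moments linearly in $s$, and compute cumulants from the interpolated moments. Decreasing $\omega$ if necessary, these differ from their values at the last integer step by $O(\varepsilon^{45})$. A dot denotes $d/ds$. The word *eventually* means for all $s\ge s_0$ within the horizon of Lemma 6, for some $s_0=O(\log k)$.

We use three operations on a labeling $f$:

- For a matrix $A$, the labeling $A_af$ replaces $f_a$ by $Af_a$.
- The tree $\tau+a$ has a new leaf attached to $a$. Its labeling $f^{+a}$ moves $f_a$ to that leaf and puts $d^\varepsilon$ at $a$.
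- For an oriented edge $(a,b)$, the labeling $f^{a\to b}$ puts $d^\varepsilon$ at $a$ and $f_af_b$ at $b$.

If $|\tau|\le4$, Definition 1 shows that $\iota$ is injective with probability $1-O(\varepsilon^3)$. Apply (6) at each vertex, and distinguish whether the copied node is the image of a neighbor in $\tau$. This gives
$$\dot M_\tau(f)=\sum_a\big[M_\tau(B^\varepsilon_af)+M_{\tau+a}(f^{+a})\big]+\varepsilon\sum_{(a,b)}\big[M_\tau(f^{a\to b})-M_{\tau+a}(f^{+a})\big]+O(\varepsilon^3).\tag{8}$$
By the product rule, (8) also holds for forests. Take the alternating sum over deleted edges and apply (7) to $\tau+a$. We obtain
$$\dot\kappa_\tau(f)=\sum_a\kappa_\tau\big((Q^\varepsilon_x)_af\big)+\sum_a\kappa_{\tau+a}(f^{+a})+\varepsilon\,\mathcal C_\tau(f)+O(\varepsilon^3),\tag{9}$$
where
$$\mathcal C_\tau(f)=\sum_{(a,b)}\ \sum_{E'\subseteq E(\tau)\setminus\{ab\}}(-1)^{|E'|}\big[M_{\tau-E'}(f^{a\to b})-M_{(\tau+a)-E'}(f^{+a})\big].$$
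By (7), $\mathcal C_\tau$ is a signed sum of cumulants of forests with at least $|\tau|-1$ edges. For a single vertex, (9) gives
$$\dot x(f)=x(Bf)+\bar d\,x(f)+C(d,f)+O(\varepsilon^2).\tag{10}$$

### 4.3 Estimates on the correlations

**Lemma 7 (Closing the hierarchy).** At all times $C=O(\theta)$. Eventually $\kappa_\tau=O(\theta^5)$ for every tree with five edges.

*Proof.* The first claim follows from $\|\tilde A_0\|_{2\to2}\le\theta$. We prove the second in two steps.

(1) *Almost all neighborhoods are balanced.* By (6),
$$\mathcal L\zeta_i=\zeta_iQ^\varepsilon_x+\sum_j(\tilde a_{ij}-1/n)\,d^\varepsilon(\sigma_j)\zeta_j.$$
Since $\|\tilde A_0\|_{\infty\to\infty}\le2$, Riesz–Thorin interpolation gives $\|\tilde A_0\|_{90\to90}\le2\theta^{1/45}$. A jump at $j$ changes $\zeta_i$ by at most $\sqrt2\,|\tilde a_{ij}-1/n|$, and $\sum_j(\tilde a_{ij}-1/n)^2\le\varepsilon$. Taylor's formula, Lemma 5(3), and the Hölder and Young inequalities now give, for large $k$,
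$$\mathcal L\Psi\le-30\Psi+O(\theta^{1/45})\Psi+O(\varepsilon\Psi^{44/45}+\varepsilon^{89})\le-\Psi+O(\varepsilon^{45}).$$
By Lemma 6, eventually $\Psi=O(\varepsilon^{45})$. Call $i$ *bad* if $|\zeta_i|>\theta$. The fraction of bad nodes is then $O(\varepsilon^{45}\theta^{-90})=O(\theta^{10})$.

(2) *The cumulant bound.* Fix such a configuration, and root $\tau$ at an end of a longest path. Since $|\tau|=5$, each vertex has at most one child that is not a leaf.

For each non-root vertex $a$, recursively define functions on the oriented edges of $G$ by
$$\hat F_a(i,j)=f_a(\sigma_j)\operatorname{Avg}\prod_{b\text{ child of }a}F_b(j,j_b),\qquad F_a=\hat F_a-\operatorname{mean}(\hat F_a).$$
The average is over distinct neighbors $j_b\ne i$ of $j$. Put
$$\bar F_a(i)=\varepsilon\sum_{j\sim i}F_a(i,j),\qquad U_a(i)=|\bar F_a(i)|+\varepsilon\Big(\sum_{j\sim i}F_a(i,j)^2\Big)^{1/2}.$$
Expanding the subtracted means shows that $\kappa_\tau(f)$ is the node average of $f_{\rm root}(\sigma_i)\bar F_{a_1}(i)$, where $a_1$ is the child of the root.

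Let $\|\cdot\|$ denote root mean square, and let $n_a$ be the number of vertices in the subtree at $a$. Since $n_{a_1}=5$, it suffices to prove $\|U_a\|=O(\theta^{n_a})$ by induction.

For a leaf, $\bar F_a(i)=\zeta_i(f_a)$. So $\|U_a\|=O(\theta)$, and $U_a=O(\theta)$ pointwise outside the bad nodes.

For any other $a$, let $U=\prod_bU_b$, the product over its children. This function is bounded, and all but at most one of its factors come from leaves. Separating the bad nodes, the induction hypothesis gives
$$\|U\|=O(\theta^{n_a-1}+\theta^5)=O(\theta^{n_a-1}).$$

For a set $I$ of children, we claim that
$$\Big|\varepsilon^{|I|}\sum_{\text{distinct }j_b}\ \prod_{b\in I}F_b(j,j_b)\Big|=O\Big(\prod_{b\in I}U_b(j)\Big),\tag{11}$$
whether the $j_b$ range over all neighbors of $j$ or over all but one. Indeed, Möbius inversion over partitions of $I$ writes the expression as an integer combination of products of factors $\varepsilon^{|I'|}\sum_{j'}\prod_{b\in I'}F_b(j,j')$, one for each block $I'$. Each factor has modulus at most $\prod_{b\in I'}U_b(j)$. This holds by definition for a singleton, and by Cauchy–Schwarz for a larger block.

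Write the sum defining $\hat F_a(i,j)$ as the sum over all distinct neighbors of $j$, minus the terms in which some $j_b=i$. By (11), $\hat F_a(i,j)=F'(j)+F''(i,j)$, where
$$F'(j)=O(U(j)),\qquad F''(i,j)=O\Big(\varepsilon\sum_b|F_b(j,i)|\prod_{b'\ne b}U_{b'}(j)\Big).$$
Averaging squares over $i\sim j$ gives $\|F''\|=O(\varepsilon^{1/2}\|U\|)$. Therefore
$$\|U_a\|\le\|\tilde A_0F'\|+\|F''\|+\varepsilon^{1/2}\|\hat F_a\|=O(\theta\|U\|)=O(\theta^{n_a}).\qquad∎$$

We next note a *relaxation property* of (9). Regard $\kappa_\tau$ as a signed measure, whose sum over any leaf coordinate is zero. The first term of (9) evolves its coordinates independently with the Markov generator $Q^\varepsilon_x$, which resamples from $x$ at rate at least $1/2$. It therefore contracts such measures in total variation at rate $1/2$. Consequently, a bounded path of such measures that obeys this linear evolution with forcing eventually $O(\delta)$, where $\delta\ge\varepsilon^3$, is itself eventually $O(\delta)$.

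**Lemma 8 (Sizes of the cumulants).** Eventually $C=O(\varepsilon)$, $K=O(\varepsilon^2)$, and $\kappa_\tau=O(\theta^5)$ for $3\le|\tau|\le5$.

*Proof.* We show for $j=0,1,2,3$ that eventually
$$\kappa_\tau=O\big(\varepsilon^{\min(|\tau|,j)}+\theta^5\big)\qquad(1\le|\tau|\le5).$$
The case $j=0$ is trivial. The case $j$ implies $\varepsilon\mathcal C_\tau=O(\varepsilon^{\min(|\tau|,j+1)}+\theta^5)$ for $|\tau|\le4$. The case $j+1$ holds for five edges by Lemma 7. It then follows for four, three, two and one edges in turn, from (9) and the relaxation property. ∎

To identify the leading terms, note that $X_l=x(1_{S_l})$ and put
$$x^0=\sum_lX_l\pi_l,\qquad\Gamma=\sum_lX_l\Gamma_l,\qquad\tilde f=f-x^0(f).$$
With $\tilde f_t=e^{tB}\tilde f$, define
$$C^0(\phi,\psi)=\Gamma(\tilde\phi,\tilde\psi),$$
$$J(\phi,\chi,\psi)=C^0(\phi\chi,\psi)+x^0(\phi\chi)C^0(d,\psi)+C^0(\psi\chi,\phi)+x^0(\psi\chi)C^0(d,\phi),$$
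$$K^0(\phi,\chi,\psi)=\int_0^\infty J\big(\tilde\phi_t,\ x^0(\chi)+\tilde\chi_t,\ \tilde\psi_t\big)\,dt.$$
All three are polynomials in $X$. Also write $w(f)=[d,f]=\bar d\,x(f)+C(d,f)$.

**Lemma 9 (Leading terms).** Eventually
$$x=x^0+O(\varepsilon),\qquad C=\varepsilon C^0+O(\varepsilon^2),\qquad K=\varepsilon^2K^0+O(\theta^5),$$
and
$$w(e_{l\nu})=\varepsilon X_l\,\beta_\nu y^l_\nu/\gamma_\nu+O(\varepsilon^2).\tag{12}$$

*Proof.* By (10),
$$\dot x(e_{l\nu})=(\bar d-\beta_\nu)x(e_{l\nu})+C(d,e_{l\nu})+O(\varepsilon^2),\tag{13}$$
where $\bar d-\beta_\nu\le-1/2$. So eventually $x(e_{l\nu})=O(\varepsilon)$, which gives $x=x^0+O(\varepsilon)$ and $\bar d=1+O(\varepsilon)$. Since $x^0B=-x^0$, equation (10) then gives $\dot X=O(\varepsilon)$.

Cumulants are unchanged by adding constants to leaf labels. At each instant we may therefore evaluate (9) with $x(\phi)=x(\psi)=0$. For one edge,
$$\mathcal C_\tau=2[d^\varepsilon,\phi\psi]-2[\phi,d^\varepsilon,\psi]=2x(\phi\psi)+O(\varepsilon).$$

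For the path labeled $(\phi,\chi,\psi)$, only $E'=\emptyset$ contributes to $\mathcal C_\tau$, because deleting the other edge isolates a centered leaf. Each subtracted moment has two centered leaves on distinct edges, so it is $O(\varepsilon^2)$ by (7) and Lemma 8. The remaining moments are
$$[d^\varepsilon,\phi\chi,\psi]=C(\phi\chi,\psi)+O(\varepsilon^2),\qquad[\phi\chi,d^\varepsilon,\psi]=x(\phi\chi)C(d,\psi)+O(\varepsilon^2),$$
and the two obtained by exchanging $\phi$ and $\psi$.

We have $e^{tQ_{x^0}}f=x^0(f)+\tilde f_t$. Thus $C^0$ and $K^0$ are the stationary solutions of the linear evolution with generator $Q_{x^0}$ and sources $2x^0(\tilde\phi\tilde\psi)$ and $J(\tilde\phi,\chi,\tilde\psi)$, respectively. Their time derivatives are $O(\varepsilon)$, and so is $Q^\varepsilon_x-Q_{x^0}$.

Hence $C-\varepsilon C^0$ has forcing $O(\varepsilon^2)$, and the relaxation property gives the estimate for $C$. With that estimate, $K-\varepsilon^2K^0$ has forcing $O(\theta^5)$, which gives the estimate for $K$.

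Finally, $C^0(d,e_{l\nu})=X_l\Gamma_l(u,e_{l\nu})$. Equation (13) and $\dot X=O(\varepsilon)$ show that eventually
$$x(e_{l\nu})=\frac{\varepsilon X_l\Gamma_l(u,e_{l\nu})}{\beta_\nu-1}+O(\varepsilon^2).$$
Substituting in the definition of $w$ and using (4) gives (12). ∎

### 4.4 Proof of Theorem 4

(1) *A slow observable.* Let $Y_l=[1+2v,h_l]\ge0$. Eventually $Y_l=X_l+O(\varepsilon)$ and $w(h_l)=X_l+O(\varepsilon)$.

Apply (8) to $Y_l$. By (3) and $Bh_l=-h_l$, the two terms containing $B$ sum to $-2w(h_l)$. The terms containing $d$ sum to
$$2\varepsilon w\big((1+2v)h_l\big)+2(1-\varepsilon)[1+2v,d,h_l].$$
By Lemma 9, the terms containing $\Lambda$ contribute $\varepsilon^2X_l(x^0(\Lambda)-\Lambda_l)+O(\varepsilon^3)$. Since $[1,d,h_l]=w(h_l)$, we get
$$\dot Y_l=4\varepsilon w(vh_l)+4(1-\varepsilon)[v,d,h_l]+\varepsilon^2X_l\big(x^0(\Lambda)-\Lambda_l\big)+O(\varepsilon^3).\tag{14}$$
Expansion in cumulants gives the exact identity
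$$[v,d,h_l]=\frac{w(v)w(h_l)}{\bar d}+K(v,d,h_l)-\frac{C(d,v)C(d,h_l)}{\bar d}.\tag{15}$$

Call an expression *separable* if it has the form $X_l(a_l+b(s))$, where $b$ is uniformly bounded and independent of $l$, and the constants $a_l$ depend only on the construction in Lemma 5. In particular, the $a_l$ do not depend on $\Lambda$ or $k$.

(2) *The first order cancels.* By (12) and Lemma 5(1), $w(v)=\varepsilon\mu+O(\varepsilon^2)$. By (5), the function $(v+\mu)h_l$ has $\pi_l$-mean zero, so it is a combination of the $e_{l\nu}$. Write
$$\varepsilon w(vh_l)+(1-\varepsilon)\frac{w(v)w(h_l)}{\bar d}=\varepsilon w\big((v+\mu)h_l\big)+\Big((1-\varepsilon)\frac{w(v)}{\bar d}-\varepsilon\mu\Big)w(h_l).$$
The last bracket is $O(\varepsilon^2)$ and independent of $l$. By (12), the whole expression is therefore $\varepsilon^2$ times a separable expression, plus $O(\varepsilon^3)$.

(3) *The second order.* If $f$ is supported on $S_l$, then
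$$C^0(f,f')=X_l\big[\Gamma_l(f,f')-x^0(f')\Gamma_l(f,1)-\pi_l(f)\Gamma(1,\tilde f')\big].\tag{16}$$
By (5), $C^0(d,h_l)=X_l[-4\mu-\Gamma(1,u)]$, which is $X_l$ times a quantity independent of $l$. So $C^0(d,v)C^0(d,h_l)$ is separable.

Next, $x^0(u_t)=x^0(v_t)=0$ and $e^{tB}\tilde h_l=e^{-t}h_l-X_le^{tB}1$. Up to a separable expression, $K^0(v,d,h_l)$ thus equals
$$\int_0^\infty e^{-t}J(v_t,1+u_t,h_l)\,dt.$$
We treat the four terms of $J$ in order.

- The term $C^0(v_t(1+u_t),h_l)$ is separable by (16), since $\Gamma_l(h_l,1)=1+2\mu$ and $\pi_l(h_l)=1$.
- The term $x^0(v_t(1+u_t))\,C^0(d,h_l)$ is separable.
- By (16), the term $C^0(h_l(1+u_t),v_t)$ is a separable expression minus $X_l\pi_l(h_lu_t)\Gamma(1,v_t)$.
- The term $x^0(h_l(1+u_t))\,C^0(d,v_t)$ is a separable expression plus $X_l\pi_l(h_lu_t)\Gamma(u,v_t)$.

By (4),
$$\pi_l(h_lu_t)=-\sum_\nu(\beta_\nu-1)p^l_\nu e^{-\beta_\nu t},\qquad\Gamma_m(u-1,v_t)=\sum_\nu2(\beta_\nu+2)\gamma_\nu y^m_\nu e^{-\beta_\nu t}.$$
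The remaining part of $K^0(v,d,h_l)$ is therefore
$$X_l\sum_mX_m\int_0^\infty e^{-t}\pi_l(h_lu_t)\,\Gamma_m(u-1,v_t)\,dt=X_l\sum_m(p^l\cdot Wy^m)X_m.\tag{17}$$
By Lemma 5(2), this is $\lambda^4X_l(\Pi X)_l$ plus a separable expression.

(4) *The replicator equation.* Combining (14)–(17) with Lemma 9, we eventually have
$$\dot Y_l=\varepsilon^2X_l\big(4\lambda^4(\Pi X)_l+a_l-\Lambda_l+b(s)\big)+O(\varepsilon^{9/4}).$$
The constants $a_l$ do not depend on $\Lambda$ or $k$, so we may set $\Lambda_l=a_l$. The vector $Z=Y/\sum_mY_m$ lies in the simplex and equals $X+O(\varepsilon)$. The common term $b(s)$ cancels in its derivative:
$$\dot Z_l=4\lambda^4\varepsilon^2\,Z_l\big((\Pi Z)_l-Z^\top\Pi Z\big)+O(\varepsilon^{9/4}).$$
Put $\rho=4\lambda^4\varepsilon^2\omega$. Grönwall's inequality gives the estimate of the theorem, with error $O(\varepsilon^{1/4})$, on every window starting after $s_0=O(\log k)$.

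(5) *The initial layer.* At all times, (10) and Lemma 7 give
$$\dot x(h_l)=(\bar d-1)x(h_l)+O(\theta).$$
So the ratio $x(h_l)/x(h)$ changes by $O(\theta\log k)$ on $[0,s_0]$. Since $h\to1$ as $\lambda\to0$, this ratio is uniformly as close to $X_l$ as we wish when $\lambda$ is small. The interval $[0,s_0]$ corresponds to replicator time $O(\varepsilon^2\log k)$.

The flow $\Phi$ does not depend on $\lambda$, and it is uniformly continuous for times in $[0,T]$. Taking first $\lambda$ small and then $k$ large, the error is at most $\eta$ also on windows starting before $s_0$. For large $n$, all windows in the statement lie within the horizon of Lemma 6. ∎

### 4.5 Interpretations of Theorem 4

*a) Where the game comes from:* No individual evaluates a payoff. The payoff (17) comes from the three-node cumulant $K$. It pairs a feature $p^l$ of the conversions inside brand $l$ with a feature $y^m$ of those inside brand $m$. The independence approximation sets this cumulant to zero.

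*b) A small error with a large effect:* The correlations between neighbors are only $O(1/k)$. They decide the long-run outcome because the brands are so closely matched.

*c) The role of twins:* In the original rule, the imitation probability $\alpha\delta_{rr}$ is tied to the probability of leaving product $r$ by self conversion. Twin products serve only to remove this tie at the level of types.

## 5 Lock-in and Multiple Stationary Distributions

**Corollary 10 (Exponential lock-in).** Fix $N\ge2$, $\alpha\in(0,1)$ and $\eta\in(0,1/4)$. For every sufficiently large $k$ there are a positive $\Delta$ on $2N(N+2)$ products, grouped into $N$ brands, and $c>0$ such that on all sufficiently large tree-like expanders of degree $k$:

1. any brand with initial share at least $1-\eta/2$ keeps a share of at least $1-\eta$ for $e^{cn}$ steps, with probability at least $1-e^{-cn}$;
2. the total-variation mixing time of the self-social chain is $e^{\Theta(n)}$.

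*Proof.* Take $\Pi=I$. Along (2),
$$\dot X_l\ge X_l(1-X_l)(2X_l-1).$$
Hence a share of at least $1-\eta/2$ never decreases under $\Phi$. For a suitable $T\ge2$, it is at least $1-\eta/4$ from time $T/2$ on. Apply Theorem 4 with accuracy $\eta/4$, and iterate over consecutive windows of $\lfloor T/\rho\rfloor$ steps. This proves the first claim.

Chains started from monopolies of two different brands thus remain at total variation distance at least $1-2e^{-cn}$ up to time $e^{cn}$. This gives the lower bound on the mixing time. The upper bound holds because every transition of the chain has probability at least $((1-\alpha)\min\delta_{rr'})^n$. ∎

For this same $\Delta$, Proposition 3 predicts a single limiting market, reached in a time independent of $n$. Some brand has predicted share at most $1/N$, yet it can hold a share of $1-\eta$ for exponentially long. By Proposition 2, exchanging the order of the two conversions reduces the mixing time to a constant times $\log n$.

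**Corollary 11 (Non-ergodicity on regular trees).** For $k$ and $\Delta$ as in Corollary 10, the self-social chain on the infinite $k$-regular tree has $N$ distinct automorphism-invariant stationary distributions. Under the $l$-th, each node holds brand $l$ with probability at least $1-\eta$.

*Proof.* By [15, 16], there is a sequence of tree-like expanders of degree $k$ in which, for each fixed radius, the fraction of balls that are trees tends to one. Start the chain from a monopoly of brand $l$, and stop it at a uniformly random integer time in $[0,e^{cn}]$. Pull the configuration back to the infinite tree by a uniformly random covering map. The resulting law is automorphism-invariant.

By compactness, these laws have a weak subsequential limit. One further step changes the law of the stopping time by at most $2e^{-cn}$. On any fixed ball, the covering map is injective with probability tending to one, and then the update has the same law on the graph and on the tree. The limit is therefore stationary. Corollary 10 gives the bound on its marginal, and this bound makes the $N$ limits distinct. ∎

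## 6 Conclusion

For the social-self chain, the independence approximation gives the exact marginals. For the self-social chain it can miss the long-run behavior entirely, even with identical individuals on a random regular network. At large degree, suitable positive conversion matrices make the brand shares follow any prescribed replicator equation, while the approximation converges to a single fixed point.

The proof needs a very large degree and finely balanced brands, and it does not show how common the effect is. We leave open whether lock-in occurs at degree three, whether the chain with positive $\Delta$ and common $\alpha$ is always ergodic on $\mathbb Z^d$, and how far the count of sixteen products can be lowered.
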